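# How Many Sketching Matrices Does Compressive K-Means Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive K-means and dictionary learning save time and memory by reusing one $p\times m$ sketching matrix for a block of $N$ samples. We ask how many matrices are needed when the $K$ centers are Gaussian random vectors, the labels are unknown, the signal-to-noise ratio is fixed, and the matrices are chosen in advance. For $p\gg\log K$, every design needs at least order $Kp/\Phi_N$ matrices, where $\Phi_N$ is the mutual information carried by one block. Gaussian matrices attain this bound within a factor $O(\log^3K)$, with an inefficient decoder, provided that $m=O(\log K)$, $N$ is polynomial in $K$, and $p$ exceeds a large power of $K$. In this regime, if $m=o(\log K)$ and $N\ge K$, the answer is $pK^{1+o(1)}$, whereas order $p/m$ matrices suffice with known labels. The lower bound extends to dictionary learning with unit-norm coefficient vectors.

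## I. Introduction

Clustering and dictionary learning summarize a large dataset by $K$ vectors in $\mathbb R^p$. When the samples are too costly to store or transmit, one can keep only $m$ linear measurements of each and learn the vectors from these sketches.

A single sketching matrix hides everything in its null space, so several must be used. A new matrix for every sample is expensive, because each one has to be generated, applied to the current dictionary, and factored for sparse coding. The number $L$ of distinct matrices is therefore a basic cost of the method.

Pourkamali-Anaraki, Becker and Hughes [1] reduce this cost by sharing very sparse matrices across blocks of samples. They analyze the K-means center update for a given partition of the data. At fixed signal-to-noise ratio and kurtosis $O(p)$, their bound gives constant relative error once a cluster has been seen through order $p/m$ independent matrices, even if $m=1$. The same matrices can serve every cluster, so this suggests $L\approx p/m$ matrices and $n\approx Kp/m$ samples.

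We determine how much of this survives when the partition is unknown and the centers are Gaussian random vectors. There are two contributions.

First, we show that the optimal number of matrices is $Kp/\Phi_N$ up to logarithmic factors, where the block information $\Phi_N$ does not depend on $p$. The lower bound covers every nonadaptive design and every decoder. The upper bound uses Gaussian matrices and assumes $m=O(\log K)$, polynomial block length, and $p$ at least a large power of $K$. Its main ingredient is an entropy inequality that uses the exchangeability of the centers.

Second, we evaluate $\Phi_N$ in several regimes. For $m=1$, every design needs $\Omega(Kp/\log^2(eN))$ matrices and $\Omega(K^2p)$ samples. Under the assumptions of the upper bound, $m=o(\log K)$ forces $pK^{1-o(1)}$ matrices. If $m$ is any fixed positive multiple of $\log K$, then $pK^{o(1)}$ matrices suffice for long enough polynomial blocks.

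## II. Prior Work on Learning from Unlabeled Sketches

Gleichman and Eldar [2] showed that one matrix cannot identify an unconstrained dictionary. Uniqueness conditions for several matrices appear in [3], [4]. Tanguy, Flamary and Delon [5] proved that a fixed discrete measure is almost surely determined by its exact random projections once $Lm>p$, whatever its number of atoms. For worst-case point sets and $m=1$, bounds of order $p\log K$ and $pK$ are given in [6]. These results concern noiseless data or exactly known distributions, so they do not capture the limit imposed by finitely many noisy samples per block.

The case $N=1$ is close to mixed linear regression with batches. There, Kong et al. [7] estimate the span of the centers from $\tilde O(pK^2)$ measurements before locating the centers within it. Our decoder has the same two stages. High-dimensional asymptotics for related models with $K$ fixed appear in [8], and thresholds for clustering with independently missing entries in [9].

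The closest work is that of Romanov, Bendory and Ordentlich [10] on uncompressed Gaussian mixtures with random centers. They show that labels become valuable exactly when the centers form a code of rate above channel capacity, and they lower-bound the penalty by a factor of order $\sqrt{\log K/\log\log K}$. We borrow their loss function and their rate-distortion argument.

To our knowledge, none of these works quantifies the tradeoff between the number of matrices and the number of noisy samples per matrix. We now set up that problem.

### A. Sketching Model

Fix $\sigma>0$ and $\delta\in(0,1)$. Let $S=\sigma^{-2}$ be the signal-to-noise ratio and put $\tau=(1+\sigma^2)^{-1/2}$. Let $K\ge2$ and $1\le m\le p$.

The columns of $\mathbf D=[\mathbf d_1,\dots,\mathbf d_K]$ are independent $\mathcal N(0,\mathbf I_p/p)$ vectors. They are thus well separated with high probability when $p\gg\log K$. As in [1], a sample is
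$$\mathbf x=\mathbf d_k+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_p/p).$$
Here the labels $k$ are independent, uniform and unobserved. There are $L$ blocks of $N$ samples, so $n=LN$. A sample in block $l$ is recorded as $\mathbf R_l^T\mathbf x$, with $\mathbf R_l\in\mathbb R^{p\times m}$.

A *design* is any joint law of $\mathbf R_1,\dots,\mathbf R_L$ that is independent of the centers, labels and noise. A decoder sees the matrices and sketches and outputs $\hat{\mathbf d}_1,\dots,\hat{\mathbf d}_K$. Let $L^*$ be the least $L$ for which some design and decoder achieve
$$\mathbb E\,\frac1K\sum_{k=1}^K\min_j\|\mathbf d_k-\hat{\mathbf d}_j\|^2\le\delta. \tag{1}$$
The zero estimate has loss $1$.

### B. Information in One Block

Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ be an $m\times K$ standard Gaussian matrix. Given $\mathbf A$, draw $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_N)$ i.i.d. from
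$$f_{\mathbf A}=\frac1K\sum_k\mathcal N(\mathbf a_k,\sigma^2\mathbf I_m).$$
We call this the *block experiment* and define $\Phi_N=I(\mathbf A;\mathbf Y)$, in nats.

Matrix norms are Frobenius norms unless marked otherwise. The positive constants $c,C$ may change between occurrences and depend only on parameters declared fixed.

## III. Theoretical Analysis: K-Means Case

The upper bounds on $L^*$ use the following regime.

**Assumption 1.** For a fixed $B$, we have $m\le B\ln K$, $N\le K^B$ and $p\ge K^{C_0}$. The constant $C_0=C_0(\sigma,\delta,B)$ is sufficiently large, and $K\to\infty$.

As in [1], the kurtosis of a centered distribution is $\kappa=\mu_4/\mu_2^2-3$.

**Theorem 2.**

(a) For all values of the parameters,
$$L^*\ge\frac{K\,(p\ln(1/\delta)-2\ln K)}{2\Phi_N}.$$

(b) Under Assumption 1, independent Gaussian matrices achieve (1) with $L\le CKp\ln^3K/\Phi_N$.

(c) Under Assumption 1, matrices with i.i.d. centered, nondegenerate entries satisfying $\kappa+3\le p/K^{C_0}$ achieve (1) with $L\le Kp(\ln K)^C/\min\{1,\Phi_N\}$.

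To describe $\Phi_N$, let $b_j=\binom{m+j-1}{j}$ and
$$\varphi(\lambda)=\frac\lambda2\ln(1+S)-\frac12\ln(1-\lambda^2\tau^2),\qquad E(\beta)=\max_{0\le\lambda\le1}\{\lambda-\beta\varphi(\lambda)\}.$$
The function $E$ is the Gaussian form of the soft-covering exponent [11], [12].

**Theorem 3.**

(a) Put $J=\lceil(2\ln N-m\ln(1-\tau))/\ln(1/\tau)\rceil$. For all values of the parameters,
$$\Phi_N\le\min\Big\{4\binom{m+J}{m}\ln(eN),\ \ \frac{N(1+S)^m}{K},\ \ \frac{Km}2\ln\Big(1+\frac{SN}K\Big)\Big\}.$$

(b) If $K\to\infty$, $m/\ln K\to\beta\in[0,\infty)$ and $N\le K$, then $\Phi_N=NK^{-E(\beta)+o(1)}$.

(c) There is $c_0=c_0(\sigma)>0$ such that, for large $K$, $m\le c_0\ln K$ and $K\le N\le K^{1+c_0}$, the quantity $\Phi_N$ is within a factor $C\ln K$ of
$$\mathcal D=\sum_{j\ge1}b_j\min\{1,N\tau^{2j}/K\}.$$

(d) If $K\to\infty$ and $m/\ln K\to\beta\in(0,\infty)$, there is $\nu_0=\nu_0(\beta,\sigma)$ such that $\Phi_N\ge cK$ whenever $N\ge K^{\nu_0}$.

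**Corollary 4.** Suppose that Assumption 1 holds and $m/\ln K\to\beta$.

1. If $\beta=0$, then $L^*=pK^{1+o(1)}\max\{1,K/N\}$.
2. If $\beta>0$ and $N\ge K^{\nu_0}$, then $L^*=pK^{o(1)}$.
3. Every $N\le K$ gives the sample size $NL^*=pK^{1+E(\beta)+o(1)}$, and no block length gives a smaller exponent.
4. Let $0<\beta<c_0$ and $N=K^{\nu+o(1)}$ with $1<\nu<1+c_0$. Put $\xi=(\nu-1)/(\beta\ln(1+\sigma^2))$. Then $L^*=pK^{1-\rho+o(1)}$, where
$$\rho=\begin{cases}\nu-1+\beta\ln(1+S),&\xi\le S,\\ \beta\,[(1+\xi)\ln(1+\xi)-\xi\ln\xi],&\xi\ge S.\end{cases}$$

*Proof.* Theorem 2 gives $L^*=pK^{1+o(1)}/\Phi_N$, and we substitute Theorem 3. For item 1, $\Phi_N$ is nondecreasing in $N$, and $\binom{m+J}m=K^{o(1)}$ because $J=O(\ln K)$. For item 3, use also $\Phi_N\le N\Phi_1$. For item 4, the terms of $\mathcal D$ increase until $j\approx\xi m$. After that they are proportional to $b_j\tau^{2j}$, which peaks at $j\approx Sm$ and has total sum $(1+S)^m$. Stirling's formula gives $\rho$. ∎

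Item 4 locates the point at which sharing begins to cost samples. While $\xi\le S$, longer blocks reduce $L^*$ without changing the exponent of $n$. For $\xi>S$, that exponent grows.

The sparse-Bernoulli matrices of [1] have $\kappa+3=s$. By Theorem 2(c), they are optimal within $K^{o(1)}$ whenever $\beta=0$ or $N=1$. For this, an average of $K^{C_0}$ nonzero entries per column suffices, however large $p$ is.

As an example, take $S=1$. The optimal sample size is $pK^{2+o(1)}$ for $m=1$, $pK^{3/2+o(1)}$ for $m\sim\frac12\log_2K$, and $pK^{1+o(1)}$ for $m\sim2\log_2K$. In general, $E(\beta)=0$ exactly when $\beta\ge2/\ln(1+S)$, the capacity condition of [10]. For $m=1$ and $p\gg\ln K$, Theorems 2(a) and 3(a) also show that using only $O(p)$ matrices requires $\exp(\Omega(\sqrt K))$ samples.

Our decoders use exhaustive search, and we do not treat adaptive designs. For $N>K$ outside the ranges of Corollary 4, Theorem 2 still characterizes $L^*$ under Assumption 1, but we do not give a closed form for $\Phi_N$.

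## IV. Lower Bound and Block Information

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For any statistic $\psi$, the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(P\|P')\ge H^2(P,P')\ge\frac{(\mathbb E_P\psi-\mathbb E_{P'}\psi)^2}{2(\mathbb E_P\psi^2+\mathbb E_{P'}\psi^2)}. \tag{2}$$
We apply this to a joint law and the product of its marginals. The centers are independent, and the samples are conditionally independent, so
$$K\,I(\mathbf a_1;\mathbf Y)\le\Phi_N\le N\Phi_1. \tag{3}$$

### A. Arbitrary Designs

*Proof of Theorem 2(a).* Condition on the matrices. Choose a $p\times m$ matrix $\mathbf U_l$ with orthonormal columns whose range contains that of $\mathbf R_l$. The sketches in block $l$ are functions of the vectors $\sqrt p\,\mathbf U_l^T\mathbf x$. These vectors follow the block experiment with $\mathbf A=\sqrt p\,\mathbf U_l^T\mathbf D$. The blocks are independent given $\mathbf D$, so together they carry at most $L\Phi_N$ nats about $\mathbf D$.

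Now reveal, for each center, the index of the nearest output. This adds at most $K\ln K$ nats and yields an ordered estimate of $\mathbf D$ with expected squared error at most $\delta K$. The Gaussian rate-distortion bound gives
$$L\Phi_N+K\ln K\ge\tfrac12Kp\ln(1/\delta).\qquad ∎$$

### B. Upper Bounds on the Information

In Subsections B–D, we multiply the samples by $\tau$, so that their marginal law is the standard Gaussian measure $\gamma$. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^m$; there are $b_j$ of degree $j$. By Mehler's formula, a sample with center $\mathbf a$ has $\gamma$-density
$$M(\mathbf a,\mathbf y)=\sum_\alpha\tau^{|\alpha|}h_\alpha(\mathbf a)h_\alpha(\mathbf y).$$
The mixture therefore has $\gamma$-density
$$g=\sum_\alpha\tau^{|\alpha|}\mu_\alpha h_\alpha,\qquad \mu_\alpha=\frac1K\sum_kh_\alpha(\mathbf a_k),\qquad \mathbb E\mu_\alpha^2=\frac1K\quad(\alpha\ne0).$$

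*Proof of Theorem 3(a).* We bound the information through an approximate description of $g$, in the manner of [13]. For any integer $J\ge0$, put $b=\binom{m+J}m$. Let $\Theta$ consist of the numbers $\Theta_\alpha=\mu_\alpha+\zeta_\alpha/N$ for $1\le|\alpha|\le J$, with independent standard Gaussians $\zeta_\alpha$. Then
$$\Phi_N\le I(\mathbf A;\Theta)+N\,I(\mathbf A;\mathbf y_1\mid\Theta),\qquad I(\mathbf A;\Theta)\le\tfrac b2\ln(1+N^2).$$
For every positive integrable function $g'$ determined by $\Theta$,
$$I(\mathbf A;\mathbf y_1\mid\Theta)\le\mathbb E\!\int\!\Big(g\ln\frac g{g'}-g+g'\Big)d\gamma\le\mathbb E\!\int\frac{(g-g')^2}{g'}\,d\gamma.$$
The first inequality holds because the middle expression is minimized by $g'=\mathbb E[g\mid\Theta]$. The second uses $\ln x\le x-1$.

Let $\tilde g=1+\sum_{1\le|\alpha|\le J}\tau^{|\alpha|}\Theta_\alpha h_\alpha$, and take $g'=\max\{\tilde g,\eta\}$ with $\eta>0$. Pointwise, $(g-g')^2/g'\le(g-\tilde g)^2/\eta+\eta\mathbf 1_{\{g<\eta\}}$. Hence
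$$\Phi_N\le\frac b2\ln(1+N^2)+\frac N\eta\Big(\frac b{N^2}+\frac1K\sum_{j>J}b_j\tau^{2j}\Big)+N\eta\,\mathbb P(g(\mathbf y)<\eta), \tag{4}$$
where $\mathbf y\sim\gamma$ is independent of $\mathbf A$.

The sum in (4) is at most $\tau^J(1-\tau)^{-m}$, which is at most $N^{-2}$ for the stated $J$. Taking $\eta=1/N$ gives $\Phi_N\le\frac b2\ln(1+N^2)+b+2$, and the first bound follows.

Next let $\mathbf y$ have center $\mathbf a_1$, and write $M=M(\mathbf a_1,\mathbf y)$. A Gaussian integral gives $\mathbb EM^\lambda=e^{m\varphi(\lambda)}$. Apply Jensen's inequality over the other centers, followed by $\ln(1+x)\le x^\lambda/\lambda$:
$$\Phi_1\le\mathbb E\ln(1+M/K)\le\lambda^{-1}K^{-\lambda}e^{m\varphi(\lambda)},\qquad0<\lambda\le1. \tag{5}$$
The choice $\lambda=1$ and (3) give the second bound.

Finally, reveal the labels. A cluster with $N_k$ samples then carries $\frac m2\ln(1+SN_k)$ nats, and concavity gives the third bound. ∎

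### C. Short Blocks

*Proof of Theorem 3(b).* The chain rule gives $\Phi_{i+1}-\Phi_i=\Phi_1-I(\mathbf y_{i+1};\mathbf y_1,\dots,\mathbf y_i)$. Reveal the label and center of $\mathbf y_{i+1}$. By (3), the subtracted term is at most $I(\mathbf a_1;\mathbf y_1,\dots,\mathbf y_i)\le i\Phi_1/K$. Summing over $i$, we obtain
$$N\Phi_1/2\le\Phi_N\le N\Phi_1\qquad(N\le K). \tag{6}$$

Using first coordinates, apply (2) to $\psi=(y(1)^2-1)\sum_k(a_k(1)^2-1)$. Its means under the joint and product laws are $2\tau^2$ and $0$, and both second moments are $O(K)$. Thus $\Phi_1\ge c/K$, and for all $N$,
$$\Phi_N\ge c\min\{1,N/K\}. \tag{7}$$

It remains to match (5). Define
$$t(\mathbf a,\mathbf y)=\min\{1,M(\mathbf a,\mathbf y)/K\},\qquad \bar t(\mathbf y)=\int t(\mathbf a,\mathbf y)\,d\gamma(\mathbf a)\le1/K,$$
and put $\Psi=\mathbb E\min\{1,M/K\}$. Consider $\psi=\sum_k(t(\mathbf a_k,\mathbf y)-\bar t(\mathbf y))$.

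Under the product law, $\psi$ is centered and has second moment at most $\Psi$, because $Kt^2\le Mt$. Under the joint law, we may take the label to be $1$. The terms with $k\ne1$ are then independent and centered given $(\mathbf a_1,\mathbf y)$. So $\psi$ has mean at least $\Psi-1/K$ and second moment at most $2\Psi+K^{-2}$. If $\Psi\ge2/K$, (2) gives $\Phi_1\ge c\Psi$. Otherwise, (7) gives the same conclusion.

Let $\lambda$ attain $E(\beta)$, and let $\mathbb E_\lambda$ denote expectation after tilting by $M^\lambda$. With $W=\ln(M/K)$,
$$\Psi=K^{-\lambda}e^{m\varphi(\lambda)}\,\mathbb E_\lambda\min\{e^{-\lambda W},e^{(1-\lambda)W}\}.$$
The tilted variance of $W$ is $O(m)$, so $W/\ln K\to\beta\varphi'(\lambda)-1$ in probability. This limit is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In every case the last expectation is $K^{-o(1)}$. Together with (5) and (6), this proves the claim. ∎

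### D. Longer Blocks

*Proof of Theorem 3(c).* Note that $\mathcal D\ge\tau^2$. For the upper bound, use (4) with $\eta=1/2$ and $J=\lfloor\ln(N/K)/\ln\tau^{-2}\rfloor$. Then $b\le1+\mathcal D$, and the first two terms of (4) are at most $C\mathcal D\ln K$.

Given $\mathbf y$, the value $g(\mathbf y)$ is an average of $K$ independent nonnegative variables with mean $1$ and second moment
$$V(\mathbf y)=(1-\tau^4)^{-m/2}\exp\big(\tau^2\|\mathbf y\|^2/(1+\tau^2)\big).$$
The lower-tail Chernoff bound gives $\mathbb P(g<1/2\mid\mathbf y)\le e^{-K/(8V)}$. Fix $u$ with $1<u<(1+\tau^2)/(2\tau^2)$. Then $e^{-K/(8V)}\le C(V/K)^u$ and $\mathbb EV^u\le e^{Cm}$. The last term of (4) is therefore at most $CK^{1+c_0-u}e^{Cm}$, which is bounded when $c_0$ is small.

For the lower bound, suppose $m,j\le c_1\ln K$ for a small constant $c_1$, with $j\ge1$. Apply (2) to the pair $(\mathbf a_1,\mathbf Y)$ with
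$$\psi(\mathbf a,\mathbf Y)=\frac1N\sum_i\sum_{|\alpha|=j}h_\alpha(\mathbf a)h_\alpha(\mathbf y_i).$$
Under the product law, $\psi$ is centered and has second moment at most $v=b_j(\tau^{2j}/K+1/N)$. Under the joint law, its mean is $b_j\tau^j/K$.

Couple the two laws by replacing $\mathbf a_1$ with an independent copy when generating $\mathbf Y$. Only the $N_1$ samples with label $1$ change, and $\mathbb EN_1^2\le2(N/K)^2$. Gaussian hypercontractivity gives $\|h_\alpha\|_{L^4}\le3^{j/2}$. The mean squared change in $\psi$ is thus at most $8b_j^29^j/K^2$. Since $b_j\le2^{m+j}$, this is at most $v$ for small $c_1$.

The joint second moment is consequently at most $4v$. By (2) and (3),
$$\Phi_N\ge\tfrac1{20}\,b_j\min\{1,N\tau^{2j}/K\}.$$
The terms of $\mathcal D$ with $j>c_1\ln K$ sum to at most $K^{c_0}\tau^{c_1\ln K}(1-\tau)^{-m}$, which is $o(1)$ for small $c_0\le c_1$. Choosing the largest remaining term completes the proof. ∎

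### E. Blocks That Resolve the Centers

*Proof of Theorem 3(d).* We return to unscaled samples and use Fourier deconvolution, as in [14]. Put $w=(100K)^{2/m}$, which is bounded, and let $\boldsymbol\omega\sim\mathcal N(0,w\mathbf I_m)$. Then
$$F(\mathbf a):=\sum_ke^{-w\|\mathbf a-\mathbf a_k\|^2/2}=K\,\mathbb E_{\boldsymbol\omega}\Big[e^{\sigma^2\|\boldsymbol\omega\|^2/2}\,\mathbb E_{\mathbf y\sim f_{\mathbf A}}\cos\langle\boldsymbol\omega,\mathbf y-\mathbf a\rangle\Big].$$
Choose $C_1$ with $\mathbb P(\|\boldsymbol\omega\|^2>C_1\ln K)\le1/(10K)$. Define $\hat F$ by discarding these frequencies and replacing the inner expectation with the sample mean. Given $\mathbf A$ and $\mathbf a$, its bias is at most $1/10$ and its variance is at most $K^{2+\sigma^2C_1}/N$.

Take $\nu_0=3+\sigma^2C_1$. We have $F(\mathbf a_1)\ge1$, while an independent Gaussian $\mathbf a$ has $\mathbb EF(\mathbf a)=K(1+2w)^{-m/2}\le1/100$. The event $\hat F>1/2$ thus has probability $1-o(1)$ under the joint law of $(\mathbf a_1,\mathbf Y)$, and at most $1/25+o(1)$ under the product law. Apply (2) to its indicator, and then use (3). ∎

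## V. Decoding with Few Matrices

This section proves Theorem 2(b) and (c). We first estimate the span of the centers and then locate the centers within it. The constants $C$ below do not depend on $C_0$, which is chosen last. Set $\delta_0=\delta/100$ and $\theta=\delta\delta_0/64$.

A *frame* is a $p\times K$ matrix with orthonormal columns. Let $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_K]=\mathbf D(\mathbf D^T\mathbf D)^{-1/2}$, which is a uniformly random frame. Call a frame *flat* if the fourth powers of its row norms sum to at most $K^3/p$.

For $\mathbf Q$, this sum has mean at most $3K^2/p$. Markov's inequality and the Gaussian singular value bounds show that, with probability $1-o(1)$,
$$\mathbf Q\text{ is flat},\qquad\|\mathbf D-\mathbf Q\|_{\rm op}\le3\sqrt{K/p}. \tag{8}$$
Fix such a $\mathbf D$. Call a frame $\mathbf Q'$ *bad* if $\|\mathbf Q^T\mathbf Q'\|^2\le(1-4\theta)K$. The first stage must return a frame that is not bad.

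### A. An Entropy Inequality for Exchangeable Centers

A bad frame may share most of its directions with $\mathbf Q$. Ordinary Gaussian hypercontractivity depends on the largest correlation, so it gives no gain against such a frame. Exchangeability lets us use the average correlation instead, provided that the mean of the centers does not carry most of the information.

We arrange this last condition as follows. If $\Phi_N\ge2m\ln(1+SN/K)$, the decoder uses the block experiment as it stands. Otherwise, it multiplies each sample by an independent uniform sign, which replaces the centers by $\pm\mathbf a_k$.

Call the result the *working experiment*. From now on, $f_{\mathbf A}$ denotes its mixture density and $\Phi$ its mutual information. The proof of (7) also applies with random signs. In both cases, therefore,
$$\Phi\ge\frac{\Phi_N}{C\ln^2K},\qquad \frac cK\le\Phi\le K^2. \tag{9}$$

Let $\ell(\mathbf A;\mathbf Y)$ be the logarithm of the ratio between the conditional and marginal densities of $\mathbf Y$. Then $e^{\ell(\cdot;\mathbf Y)}$ is the posterior density of $\mathbf A$ relative to the standard Gaussian measure, again written $\gamma$. The ratio $f_{\mathbf A}(\mathbf y)/f_0(\mathbf y)$ is an average of terms $\exp(\pm S\langle\mathbf y,\mathbf a_k\rangle-S\|\mathbf a_k\|^2/2)$. Bounding these terms, and using Jensen's inequality for the marginal, gives
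$$\begin{gathered}-S(\|\mathbf Y\|^2+N\|\mathbf A\|^2)\le\ell\le S(\|\mathbf Y\|^2+NmK),\\ \|\nabla_{\mathbf A}\ell\|\le SN(\|\mathbf Y\|+\|\mathbf A\|).\end{gathered} \tag{10}$$

**Lemma 5.** Let $\mathbf O_1,\mathbf O_2$ be $K\times K$ matrices with $\mathbf O_1^T\mathbf O_1+\mathbf O_2^T\mathbf O_2=\mathbf I$ and $\|\mathbf O_1\|^2\le(1-4\theta)K$. Put $\mathbf A'=\mathbf A\mathbf O_1+\mathbf Z\mathbf O_2$, where $\mathbf Z$ is an independent standard Gaussian matrix. In the working experiment, for large $K$ and $0<\lambda<1$,
$$\mathbb E\,\ell(\mathbf A';\mathbf Y)\le(1-\theta)\Phi,\qquad \mathbb E\ln\mathbb E_{\mathbf Z}\,e^{\lambda\ell(\mathbf A';\mathbf Y)}\le\frac{\lambda(1-\theta)}{1-\lambda}\,\Phi.$$

*Proof.* We use the Fisher information method for entropic Brascamp–Lieb inequalities [15]. For a random vector $X$, let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$, with $G$ an independent standard Gaussian. The *score* of $X_t$ is the gradient of its log-density relative to $\gamma$, evaluated at $X_t$.

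We need two standard facts. First, when $\mathrm{KL}(X\|\gamma)$ is finite, it equals the integral over $t>0$ of the mean squared score (de Bruijn's identity). Second, the score of an orthogonal projection is the conditional expectation of the projected score.

*Step 1: symmetry.* Let $\mathbf u_t\in\mathbb R^{m\times K}$ be the score of $\mathbf A_t$ given $\mathbf Y$, and put
$$\boldsymbol\Gamma=\int_0^\infty\mathbb E\,\mathbf u_t^T\mathbf u_t\,dt.$$
Then $\operatorname{tr}\boldsymbol\Gamma=\Phi$. We claim that
$$\operatorname{tr}(\mathbf O_1^T\boldsymbol\Gamma\mathbf O_1)\le(1-\theta)\Phi. \tag{11}$$
With random signs, the posterior is invariant under signed permutations of the columns. Hence $\boldsymbol\Gamma=(\Phi/K)\mathbf I$, and (11) follows.

Without signs, $\boldsymbol\Gamma$ commutes with permutations. It has an eigenvalue $\Gamma_0$ on the all-ones vector $\mathbf 1$, and the eigenvalue $(\Phi-\Gamma_0)/(K-1)$ on $\mathbf 1^\perp$. Differentiating the Gaussian convolution in two ways gives
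$$\mathbf u_t=e^{-t}\,\mathbb E[\nabla_{\mathbf A}\ell\mid\mathbf A_t,\mathbf Y]=\frac{e^{-t}}{1-e^{-2t}}\,\mathbb E[\mathbf A-e^{-t}\mathbf A_t\mid\mathbf A_t,\mathbf Y].$$
If $k_i$ is the label of $\mathbf y_i$, then $(\nabla_{\mathbf A}\ell)\mathbf 1=S\sum_i\mathbb E[\mathbf y_i-\mathbf a_{k_i}\mid\mathbf A,\mathbf y_i]$. Given $\mathbf A$, the summands are independent and centered, so this vector has mean square at most $SNm$. Also, $\mathbf A-e^{-t}\mathbf A_t$ has independent centered entries of variance $1-e^{-2t}$. Thus
$$\Gamma_0\le m\int_0^\infty e^{-2t}\min\Big\{\frac{SN}K,\frac1{1-e^{-2t}}\Big\}dt\le m\ln\Big(1+\frac{SN}K\Big)\le\frac\Phi2.$$
For large $K$, the left side of (11) is at most $\Gamma_0+(1-2\theta)(\Phi-\Gamma_0)$. This proves (11).

*Step 2: changing the law of $\mathbf Z$.* Give $\mathbf Z$ any conditional law given $(\mathbf A,\mathbf Y)$ whose mean divergence $\Xi$ from $\gamma$ is finite. Let $(\tilde{\mathbf u}_t,\mathbf v_t)$ be the score of $(\mathbf A_t,\mathbf Z_t)$ given $\mathbf Y$. By the chain rule, its integrated mean square is $\Phi+\Xi$. Since $\mathbf u_t=\mathbb E[\tilde{\mathbf u}_t\mid\mathbf A_t,\mathbf Y]$, orthogonality gives
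$$\int_0^\infty\mathbb E\big(\|\tilde{\mathbf u}_t-\mathbf u_t\|^2+\|\mathbf v_t\|^2\big)\,dt=\Xi.$$
The score of $\mathbf A'_t=\mathbf A_t\mathbf O_1+\mathbf Z_t\mathbf O_2$ given $\mathbf Y$ is a conditional expectation of
$$\mathbf u_t\mathbf O_1+\big[(\tilde{\mathbf u}_t-\mathbf u_t)\mathbf O_1+\mathbf v_t\mathbf O_2\big].$$
The bracket has integrated mean square at most $\Xi$. By (11) and Minkowski's inequality,
$$\mathbb E\,\ell(\mathbf A';\mathbf Y)\le\mathbb E\,\mathrm{KL}(P_{\mathbf A'\mid\mathbf Y}\|\gamma)\le\big(\sqrt{(1-\theta)\Phi}+\sqrt\Xi\big)^2.$$
The first inequality is Gibbs' inequality, since $\int e^\ell d\gamma=1$.

The case $\Xi=0$ is the first assertion. For the second, bound the square by $(1-\theta)\Phi/(1-\lambda)+\Xi/\lambda$. Choose the conditional law of $\mathbf Z$ proportional to $e^{\lambda\ell(\mathbf A';\mathbf Y)}\gamma$. By (10), $\Xi$ is finite, and for this law
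$$\mathbb E\ln\int e^{\lambda\ell(\mathbf A';\mathbf Y)}d\gamma(\mathbf Z)=\lambda\,\mathbb E\ell(\mathbf A';\mathbf Y)-\Xi\le\frac{\lambda(1-\theta)}{1-\lambda}\Phi.\qquad ∎$$

### B. Span Estimation with Gaussian Matrices

Take $L_1=\lceil C_2Kp\ln K/\Phi\rceil$ standard Gaussian matrices. By (9), $p/K\le L_1\le pK^C$. Let $\hat{\mathbf Q}$ maximize
$$\mathcal L(\mathbf Q')=\sum_{l\le L_1}\ell(\mathbf R_l^T\mathbf Q';\mathbf Y_l)$$
over all frames, where $\mathbf Y_l$ contains the sketches of block $l$, with random signs if required.

We first analyze an *ideal model*, in which $\mathbf Y_l$ follows the working experiment with $\mathbf A_l=\mathbf R_l^T\mathbf Q$. Call an event *typical* if it fails with probability at most $\exp(-p/K^C)$.

By (10), $\ell(\mathbf A_l;\mathbf Y_l)$ has subexponential norm at most $K^C$. Bernstein's inequality and the Gaussian operator norm bound show that the following events are typical:
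$$\mathcal L(\mathbf Q)\ge(1-\theta/8)L_1\Phi,\qquad\sum_l\|\mathbf Y_l\|^2+\|[\mathbf R_1,\dots,\mathbf R_{L_1}]\|_{\rm op}^2\le K^CL_1. \tag{12}$$
On the second event, (10) makes $\mathcal L$ Lipschitz with constant $K^CL_1$ on the operator norm unit ball.

Every bad frame can be written as $\mathbf Q\mathbf O_1+\mathbf U\mathbf O_2$, where $(\mathbf O_1,\mathbf O_2)$ satisfies the hypotheses of Lemma 5 and $\mathbf U$ is a frame orthogonal to $\mathbf Q$. Choose $K^{-C}$-nets in these two parameter sets, fine enough that rounding changes $\mathcal L$ by at most $\theta L_1\Phi/16$. Their sizes are at most $e^{CK^2\ln K}$ and $e^{CKp\ln K}$.

Put $\lambda=\theta/4$. For each pair in the first net, let
$$G_l=\ln\mathbb E_{\mathbf Z}\exp\big(\lambda\ell(\mathbf A_l\mathbf O_1+\mathbf Z\mathbf O_2;\mathbf Y_l)\big).$$
Lemma 5 gives $\mathbb EG_l\le\lambda(1-3\theta/4)\Phi$. By (10) and Jensen's inequality, $G_l$ has subexponential norm at most $K^C$. Since $p\ge K^{C_0}$, it is typical that
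$$\sum_lG_l\le\lambda(1-\theta/2)L_1\Phi\quad\text{for every pair in the first net}. \tag{13}$$

Condition on values of all $(\mathbf A_l,\mathbf Y_l)$ that satisfy (13). For fixed $\mathbf U$, the matrices $\mathbf R_l^T\mathbf U$ are still independent standard Gaussians. Markov's inequality gives
$$\mathbb P\big(\mathcal L(\mathbf Q\mathbf O_1+\mathbf U\mathbf O_2)\ge(1-\theta/4)L_1\Phi\big)\le e^{-\theta^2L_1\Phi/16}.$$
For large $C_2$, the union bound over both nets is at most $e^{-p}$. Typically, then, every bad frame has $\mathcal L\le(1-3\theta/16)L_1\Phi$. By (12), $\hat{\mathbf Q}$ is typically not bad.

We now pass to the actual model. Given the matrix and the label, an actual sketch is $\mathcal N(\mathbf R^T\mathbf d_k,\sigma^2\mathbf R^T\mathbf R/p)$, while an ideal one is $\mathcal N(\mathbf R^T\mathbf q_k,\sigma^2\mathbf I)$. Their mean divergence is
$$\tfrac12Sm\|\mathbf d_k-\mathbf q_k\|^2-\tfrac12\,\mathbb E\ln\det(\mathbf R^T\mathbf R/p)\le C(mK+m^2)/p,$$
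by (8) and the chi-square factorization of the determinant. Summing over the $L_1N$ samples, the divergence between the two models is at most $K^C$. For the event $\mathcal B$ that $\hat{\mathbf Q}$ is bad, data processing gives
$$\mathbb P_{\rm actual}(\mathcal B)\le\frac{K^C+\ln2}{\ln(1/\mathbb P_{\rm ideal}(\mathcal B))}\le\frac{K^C}p=o(1).$$
By (9), this stage uses at most $CKp\ln^3K/\Phi_N$ matrices.

### C. Span Estimation with Very Sparse Matrices

Now let the entries be as in Theorem 2(c), scaled to have variance $1$. Their fourth moment is $\mu_4=\kappa+3$. Decide whether to use random signs by applying the rule of Subsection A with block length $1$, and let $\Phi$ refer to that single-sample working experiment.

For a frame $\mathbf Q'$, let $P_{\mathbf Q'}$ be the joint law of $\mathbf R$ and $N$ draws from $f_{\mathbf R^T\mathbf Q'}$. Put $\mathbf A=\mathbf R^T\mathbf Q$, $\mathbf A'=\mathbf R^T\mathbf Q'$ and $H_1=H(f_{\mathbf A},f_{\mathbf A'})$. Then
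$$H^2(P_{\mathbf Q},P_{\mathbf Q'})=2\,\mathbb E\big[1-(1-H_1^2/2)^N\big]. \tag{14}$$
Convexity of the divergence also gives
$$H^2(f_{\mathbf A},f_{\tilde{\mathbf A}})\le S\|\mathbf A-\tilde{\mathbf A}\|^2/(2K). \tag{15}$$

Suppose first that $\mathbf R$ is Gaussian and $\mathbf Q'$ is bad. Lemma 5 gives $\mathbb E\,\mathrm{KL}(f_{\mathbf A}\|f_{\mathbf A'})\ge\theta\Phi$. The log-likelihood ratio is at most $\ln(2K)+S\|\mathbf y-\mathbf a_1'\|^2/2$. For large $C$, its values above $C\ln K$ therefore contribute at most $K^{-2}$ to the mean. For $x\le K^C$ we have $x\ln x-x+1\le C'\ln K\,(\sqrt x-1)^2$. It follows that
$$\mathbb EH_1^2\ge c\Phi/\ln K\ge c/(K\ln K).$$

By (15), $H_1$ is a $C/\sqrt K$-Lipschitz function of $\mathbf R$. Gaussian concentration gives
$$\mathbb EH_1^4\le C\big((\mathbb EH_1^2)^2+K^{-2}\big)\le C\ln^2K\,(\mathbb EH_1^2)^2.$$
By the Paley–Zygmund inequality, $H_1^2\ge\frac12\mathbb EH_1^2$ with probability at least $c/\ln^2K$. With (3) and (9), this shows that (14) is at least $2\Delta$, where
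$$\Delta=\min\{1,\Phi_N\}/(\ln K)^C\ge K^{-2}.$$

For general entries, suppose also that $\mathbf Q'$ is flat. The integrand of (14) is a bounded, $K^C$-Lipschitz function of $\mathbf R^T[\mathbf Q,\mathbf Q']$. Gaussian smoothing at scale $\eta$ changes it by at most $K^C\eta$ and bounds its third directional derivatives by $C\eta^{-3}$.

By flatness and Cauchy–Schwarz, the cubed row norms of $[\mathbf Q,\mathbf Q']$ sum to at most $K^C/\sqrt p$. The entries have third absolute moment at most $\sqrt{\mu_4}$. Replacing them by Gaussians one at a time, as in Lindeberg's method, therefore changes (14) by at most
$$K^C\big(\eta+\eta^{-3}\sqrt{\mu_4/p}\big).$$
Take $\eta=(\mu_4/p)^{1/8}$. For large $C_0$, every flat bad frame then satisfies $H^2(P_{\mathbf Q},P_{\mathbf Q'})\ge\Delta$.

Let $P$ be the actual law of one block and its matrix. We have $H^2(\mathcal N(0,\mathbf W),\mathcal N(0,\mathbf I))\le C\|\mathbf W-\mathbf I\|^2$ and $\mathbb E\|\mathbf R^T\mathbf R/p-\mathbf I\|^2\le m^2\mu_4/p$. With (8), these give $H^2(P,P_{\mathbf Q})\le K^C\mu_4/p=o(\Delta)$.

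We use Birgé's theorem [16] in the following form. Given $L_1$ i.i.d. observations from any law $P$ and a finite family $\mathcal F$ of laws, there is an estimator $\hat P\in\mathcal F$, depending only on the observations and $\mathcal F$, such that
$$\mathbb EH^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal F}H^2(P,P')+\frac{\ln|\mathcal F|}{L_1}\Big).$$
Apply it to the laws indexed by a $K^{-C}$-net in the set of flat frames. Then $\ln|\mathcal F|\le CKp\ln K$, and (15) makes the minimum $o(\Delta)$. With $L_1=\lceil Kp\ln^2K/\Delta\rceil$, we get $\mathbb EH^2(P_{\mathbf Q},P_{\hat{\mathbf Q}})=o(\Delta)$. The selected frame $\hat{\mathbf Q}$ is flat, and with probability $1-o(1)$ it is not bad.

### D. Center Recovery

Suppose that $\hat{\mathbf Q}$ is not bad, and let $\mathcal V$ be its range. Then $\sum_k\operatorname{dist}(\mathbf q_k,\mathcal V)^2\le4\theta K$.

Take $L_2$ further blocks, without random signs. From each, keep one column $\mathbf r_l$ and one measurement $y_l=\langle\mathbf r_l,\mathbf x_l\rangle$. Put $w=2\ln K/\delta_0$. For $\mathbf v$ in the unit ball of $\mathcal V$, define
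$$\hat F(\mathbf v)=\frac{Ke^{w\sigma^2/2}}{L_2}\sum_l\cos\big(\sqrt w\,(y_l-\langle\mathbf r_l,\mathbf v\rangle)\big),\qquad F(\mathbf v)=\sum_ke^{-w\|\mathbf q_k-\mathbf v\|^2/2}.$$

For Gaussian entries, $\mathbb E\cos\langle\mathbf r,\mathbf z\rangle=e^{-\|\mathbf z\|^2/2}$. For general entries, Lindeberg's method bounds the error in this identity by $C\sqrt{\mu_4}\sum_i|z_i|^3$. When $\mathbf z=\sqrt w(\mathbf q_k+\boldsymbol\epsilon-\mathbf v)$, flatness of $\mathbf Q$ and $\hat{\mathbf Q}$ bounds the mean error by $K^C\sqrt{\mu_4/p}$.

Moreover, $\|\mathbf q_k+\boldsymbol\epsilon-\mathbf v\|^2$ differs from $\|\mathbf q_k-\mathbf v\|^2+\sigma^2$ by $O(p^{-1/2})$ in $L^1$. Using (8) to replace $\mathbf d_k$ by $\mathbf q_k$, we obtain $|\mathbb E\hat F-F|\le K^{-3}$ uniformly, for large $C_0$.

The summands of $\hat F$ are bounded by $K^C$ before averaging. Since $\mathbb E\|\hat{\mathbf Q}^T\mathbf r_l\|^2=K$, the function $\hat F-F$ is $K^C$-Lipschitz with probability $1-o(1)$. Apply Hoeffding's inequality on a net of the $K$-dimensional ball. For some $L_2\le K^C$, this gives $\sup|\hat F-F|\le K^{-2}$ with probability $1-o(1)$.

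Accept $\mathbf v$ if $\hat F(\mathbf v)\ge1/(2K)$. A point within $\sqrt{\delta_0}$ of some $\mathbf q_k$ has $F\ge1/K$ and is accepted. A point farther than $2\sqrt{\delta_0}$ from all of them has $F\le K^{-3}$ and is rejected.

Output a maximal set of accepted points with pairwise distances greater than $4\sqrt{\delta_0}$. It has at most $K$ elements, and we pad it with zeros. If $\operatorname{dist}(\mathbf q_k,\mathcal V)^2\le\delta_0$, the projection of $\mathbf q_k$ is accepted, so some output lies within $5\sqrt{\delta_0}$ of $\mathbf q_k$. The other indices form a fraction at most $4\theta/\delta_0$, and each costs at most $4+o(1)$. The loss is therefore at most
$$25\delta_0+16\theta/\delta_0+o(1)=\delta/2+o(1).$$

If the procedure finds more than $K$ points, keep any $K$ of them. All outputs lie in the unit ball, so the loss never exceeds $2+2\|\mathbf D\|^2/K$. This quantity has bounded second moment, so the failure events add $o(1)$ to the expected loss. Finally, $L_2\le L_1$ for large $C_0$. This proves Theorem 2(b) and (c). ∎

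## VI. General Dictionary Learning

The lower bounds need very little about the coefficients. Let $\mathbf x=\mathbf D\mathbf c+\boldsymbol\epsilon$, with $\mathbf D$ and $\boldsymbol\epsilon$ as before. The coefficient vectors $\mathbf c$ are i.i.d. unit vectors in $\mathbb R^K$, independent of everything else. In (1), allow each atom to be matched to $\pm\hat{\mathbf d}_j$.

**Theorem 6.** Let $J$ be as in Theorem 3(a). For every law of $\mathbf c$ on the unit sphere, any design and decoder that achieve (1) satisfy
$$L\ge\frac{K\,(p\ln(1/\delta)-2\ln(2K))}{8\binom{m+J}m\ln(eN)}.$$
If $\mathbf c$ has $T$ nonzero entries of magnitude $T^{-1/2}$ on a uniformly random support, they also satisfy
$$n\ge\frac{K^2\,(p\ln(1/\delta)-2\ln(2K))}{2T^2\big((1+S)^{m/T}-1\big)}.$$

*Proof.* Define $\Phi_N$ using samples from $\mathcal N(\mathbf A\mathbf c,\sigma^2\mathbf I)$. The proof of Theorem 2(a) applies with $K\ln(2K)$ in place of $K\ln K$.

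The Hermite coefficients are now $\mu_\alpha=\mathbb E_{\mathbf c}h_\alpha(\mathbf A\mathbf c)$. For an independent copy $\mathbf c'$, they satisfy $\mathbb E\mu_\alpha^2=\mathbb E\langle\mathbf c,\mathbf c'\rangle^{|\alpha|}\le1$. Thus (4) holds with $1$ in place of $1/K$. This still gives the first bound of Theorem 3(a), and hence the bound on $L$.

For the bound on $n$, Jensen's inequality gives
$$\Phi_1\le\ln\mathbb E\!\int g^2d\gamma=\ln\mathbb E\,(1-\tau^2\langle\mathbf c,\mathbf c'\rangle)^{-m}.$$
Let $X$ be the size of the intersection of the two supports, so that $\langle\mathbf c,\mathbf c'\rangle\le X/T$. By convexity, $(1-\tau^2x)^{-m}\le(1+S)^{mx}$ on $[0,1]$. The variable $X$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}(T,T/K)$ [17]. Therefore
$$\Phi_1\le\frac{T^2}K\big((1+S)^{m/T}-1\big),$$
and $L\Phi_N\le n\Phi_1$ completes the proof. ∎

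We do not prove a matching upper bound for $T>1$.
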